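\documentclass[authoryear,a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\overline{\Gamma}}

\begin{document}

\begin{frontmatter}
\title{The Losses from Integration in Matching Markets\\ with Random Borders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known examples of large losses from integrating stable matching markets choose both the preferences and the borders between communities. I keep worst-case preferences but draw gender-balanced communities by lottery. If every submarket has a unique stable matching, the worst-case expected loss in average spouse rank, for a community with a fixed share $p$ of a growing society, converges to $\frac12-\frac{1}{4(1+(1-p)^2)}$ of the length of a preference list. This is 30\% for two equal communities, and lies between 25\% and 37.5\% for every $p\in(0,1)$. With unrestricted preferences the limit is 50\%.
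\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

When separate matching markets merge, every participant gains potential partners and also gains competitors. Some agents must lose under any stable mechanism, for suitable preferences \citep{ortega2018,kamada2025}, and the aggregate effect can have either sign. With independent and uniformly random preferences, integration improves the expected rank of an agent's spouse in large markets \citep{ortega2018}. With worst-case preferences, \citet{ortega2019} shows that the average rank can deteriorate by $3/8$ of the length of a preference list. \citet{kumar2022} find a similar contrast in housing markets, and remark that the $3/8$ bound had not been shown to be tight.

The example behind the $3/8$ bound requires special borders as well as special preferences. Half of the society consists of couples who rank each other first, and the borders separate every one of these couples. If the same agents were divided at random into two communities, about half of those couples would stay together. Can integration still be harmful when each community is a random sample of the society, and if so, how harmful? To my knowledge this question has not been studied. It isolates the effect of market size from the effect of systematic differences between communities.

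I fix a society of $N$ men and $N$ women, with any preferences in a given domain, and draw a community of $pN$ men and $pN$ women by lottery. The main domain is that of $\alpha$-reducible preferences \citep{alcalde1995}. These are exactly the preferences for which the stable matching is unique however the borders are drawn \citep{clark2006}. They include aligned preferences, where both sides evaluate a match by a common measure of quality such as distance \citep{abraham2008,echenique2024}.

As a benchmark, I show that Ortega's bound is the exact worst case on this domain when the borders can be chosen and $N$ is even (Proposition~\ref{prop:chosen}). The main result is that, with random borders, the worst case in a large society becomes
\begin{equation}
\label{eq:c}
c(p):=\frac12-\frac{1}{4\left(1+(1-p)^2\right)} .
\end{equation}
The expected loss is at most $c(p)$ in every $\alpha$-reducible market of any size. If preferences are aligned, the loss exceeds $c(p)+\varepsilon$ only with exponentially small probability (Proposition~\ref{prop:upper}). Conversely, there are aligned preferences for which the loss approaches $c(p)$ for almost all borders as $N$ grows (Proposition~\ref{prop:attained}).

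For two, three and four equal communities, the worst-case loss is therefore $3/10$, $17/52$ and $17/50$, and it tends to $3/8$ as the number of communities grows. It does not vanish as $p$ approaches one. In a large enough society, admitting a randomly excluded 1\% of the population can cost the other 99\% a quarter of their preference lists on average. Finally, with unrestricted preferences a lottery offers no protection in large markets, as the loss can approach $1/2$ for almost all borders (Proposition~\ref{prop:general}).

Two devices in the proofs come from the analysis of greedy algorithms on random samples. One is that an element which is not selected has no effect on the run \citep{barbosa2015}. The other is to reveal whether an element was sampled only when the algorithm needs it \citep{karger1995}.

\section{Model}
\label{sec:model}

The model follows \citet{ortega2019}, except that communities are not fixed in advance. A \emph{society} $S$ has $N$ men and $N$ women. Each agent has strict preferences over the other side and prefers any spouse to being single. A matching of a set of agents $P\subseteq S$ is \emph{stable} if no man and woman in $P$ prefer each other to their assignments. Such a matching always exists \citep{gale1962}. A \emph{stable matching scheme} $\sigma$ selects a stable matching $\sigma(\cdot,P)$ for each $P\subseteq S$.

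A \emph{community} $C\subset S$ has $n$ men and $n$ women, where $1\le n<N$. Its \emph{share} is $p:=n/N$. Let $\rk_x(y)\in\{1,\dots,N\}$ be the position of $y$ in the list of $x$, with $1$ the best. The \emph{average gains from integration} of $C$ are
\[
\G_C:=\frac{1}{2n}\sum_{x\in C}\frac{\rk_x(\sigma(x,C))-\rk_x(\sigma(x,S))}{N},
\]
and its \emph{loss} is $-\G_C$. A member of $C$ is a \emph{winner} if the corresponding term is positive and a \emph{loser} if it is negative. A \emph{division} is a partition of $S$ into $\kappa\ge2$ communities of equal size. Its average gains $\G$ are the mean of the $\kappa$ numbers $\G_C$.

A \emph{random community} consists of a uniformly random set of $n$ men and an independent, uniformly random set of $n$ women. Each community in a uniformly random division is a random community with $p=1/\kappa$. Results on $\G_C$ therefore carry over to $\G$, by linearity of expectation or by a union bound over the $\kappa$ communities.

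A \emph{top pair} of $P$ is a man and a woman in $P$ who rank each other first within $P$. Preferences are \emph{$\alpha$-reducible} if every set containing a man and a woman has a top pair. A top pair is married in every stable matching. Hence each $P$ has a unique stable matching, found by repeatedly marrying and removing any top pair of the remaining agents. If the couples of $\sigma(\cdot,S)$ are labelled $(m_1,w_1),\dots,(m_N,w_N)$ in order of removal, as in \citet{eeckhout2000}, then
\begin{equation}
\label{eq:rank}
\rk_{m_i}(w_i)\le i \qquad\text{and}\qquad \rk_{w_i}(m_i)\le i .
\end{equation}

Preferences are \emph{aligned} if there is a strict ranking of all man--woman pairs such that each agent orders partners as the ranking orders the corresponding pairs. Aligned preferences are $\alpha$-reducible. The stable matching of $P$ is then found by the \emph{greedy algorithm}, which goes down the ranking and marries each pair whose members are both in $P$ and still single.

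I use two known facts, which hold for all strict preferences.
\begin{itemize}
\item[(F1)] A community has at least as many winners as losers. Indeed, if $x$ is a loser then $\sigma(x,C)$ is a winner, since otherwise the two would block $\sigma(\cdot,S)$ \citep[proof of Proposition 2]{ortega2018}.
\item[(F2)] Adding a woman to a market makes no man worse off in the men-optimal stable matching. The same holds with the sexes exchanged \citep[Theorem 2.25]{roth1990}.
\end{itemize}

\section{Results}
\label{sec:results}

I begin with borders that can be chosen. The loss obtained by \citet[Proposition 3]{ortega2019} cannot be exceeded under $\alpha$-reducibility.

\begin{proposition}
\label{prop:chosen}
Let $N=\kappa n$ be even, with $\kappa\ge2$. If preferences are $\alpha$-reducible, every division satisfies $\G\ge-\frac38+\frac{3}{4N}$. Equality holds for some aligned preferences and some division.
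\end{proposition}

\begin{proof}
By \eqref{eq:rank}, a loser in couple $i$ loses at most $i-1$ positions. By (F1), there are at most $N$ losers, and each can be paired with a different winner, who gains at least one position. The net loss is thus at most
\[
2\sum_{i=N/2+1}^{N}(i-2)=\frac{3N^2}{4}-\frac{3N}{2}
\]
positions. Dividing by $2N^2$ gives the bound.

For equality I use an aligned version of Ortega's construction. Rank first the pairs $(m_i,w_i)$ with $i\le N/2$. Rank next the pairs $(m_i,w_{i+N/2})$ and $(m_{i+N/2},w_i)$ with $i\le N/2$. Rank the other pairs $(m_i,w_j)$ by increasing $\max\{i,j\}$, with $(m_k,w_k)$ last among those whose maximum is $k$. Give each community $n$ of the $N$ pairs in the second group, keeping apart the two pairs with the same $i$. These pairs are married before integration, and the pairs $(m_i,w_i)$ are married afterwards. Agents with index $i\le N/2$ move from rank $2$ to rank $1$, and those with index $i>N/2$ move from rank $1$ to rank $i$.
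\end{proof}

The bound is attained by making all early couples win and all late couples lose. A lottery prevents this. Some early couples are drawn into the same community, and then they either marry there, in which case neither wins, or one of them finds a better spouse and becomes a loser. The next proposition quantifies this obstacle.

\begin{proposition}
\label{prop:upper}
Let $C$ be a random community with share $p=n/N$, and let $c(p)$ be given by \eqref{eq:c}.
\begin{itemize}
\item[(i)] If preferences are $\alpha$-reducible, then $\E[\G_C]\ge-c(p)$.
\item[(ii)] If preferences are aligned, then for every $\varepsilon>0$,
\[
\Pr\left(\G_C<-c(p)-\varepsilon\right)\le 4(N+1)^2e^{-\varepsilon^2pn/2}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Put
\begin{equation}
\label{eq:ab}
\theta:=1-p,\qquad a:=\frac{\theta}{1+\theta^2},\qquad b:=\frac{1}{1+\theta^2}.
\end{equation}
Then $b-a=pb$, $a^2+b^2=b$ and $c(p)=\frac12-\frac b4$. Label the couples as in \eqref{eq:rank} and let $t_i:=(i-1)/N$. Let $\xi_i$ and $\eta_i$ be the indicators of $m_i\in C$ and $w_i\in C$. Let $\ell_i$ be the number of losers in $\{m_i,w_i\}\cap C$. Let $u_i$ be the indicator that $m_i$ and $w_i$ are both in $C$ and are married to each other there.

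\medskip\noindent\emph{Step 1: a bound for every community.}
Exactly $2\sum_iu_i$ members of $C$ are neither winners nor losers, so (F1) gives $\sum_i(\ell_i+u_i)\le n$. Together with \eqref{eq:rank}, this yields
\begin{equation}
\label{eq:budget}
-2n\G_C\le\sum_it_i\ell_i\le bn+\sum_i\left[(t_i-b)\ell_i-bu_i\right].
\end{equation}
Write $z^+:=\max\{z,0\}$ and define
\[
\rho(t):=(t-b)^+,\qquad \lambda(t):=\min\left\{b,\frac{(b-t)^+}{p}\right\},
\]
with $\rho_i:=\rho(t_i)$ and $\lambda_i:=\lambda(t_i)$. We have $t_i-b\le\rho_i-p\lambda_i$, $\lambda_i\le b$ and $\ell_i\le\xi_i+\eta_i$. Therefore
\begin{equation}
\label{eq:term}
(t_i-b)\ell_i-bu_i\le\rho_i(\xi_i+\eta_i)-\lambda_i(p\ell_i+u_i).
\end{equation}
The function $\rho$ is nondecreasing, with $\int_0^1\rho=(1-b)^2/2$. The function $\lambda$ is nonincreasing and equals $b$ on $[0,a]$, with $p\int_0^1\lambda=(b^2-a^2)/2$. Comparing sums with integrals,
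\begin{equation}
\label{eq:integral}
bn+2p\sum_i\rho_i-p^2\sum_i\lambda_i\le n\left[b+(1-b)^2-\frac{b^2-a^2}{2}\right]=n\left(1-\frac b2\right).
\end{equation}
The last expression is $2n\,c(p)$. Combining \eqref{eq:budget}, \eqref{eq:term} and \eqref{eq:integral} gives
\begin{equation}
\label{eq:D}
-\G_C\le c(p)+\frac{D}{2n},
\end{equation}
where
\[
D:=\sum_i\rho_i(\xi_i+\eta_i-2p)+\sum_i\lambda_i(p^2-p\ell_i-u_i).
\]

\medskip\noindent\emph{Step 2: proof of (i).}
The first sum in $D$ has mean zero. It is enough to show that, for every $i$,
\begin{equation}
\label{eq:key}
\E[p\ell_i+u_i]\ge p^2 .
\end{equation}
Write $m=m_i$ and $w=w_i$. Let $Z$ consist of $n-1$ men other than $m$ and $n-1$ women other than $w$, drawn uniformly. Let $A$ be the event that, in the stable matching of $Z\cup\{m\}$, man $m$ has a wife whom he prefers to $w$. Let $B$ be the event that, in the stable matching of $Z\cup\{w\}$, woman $w$ has a husband whom she prefers to $m$.

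Suppose that $m$ and $w$ are not married to each other in $Z\cup\{m,w\}$. Remove top pairs from this market until one of the two is removed. Say it is $m$, together with $w'$. He prefers $w'$ to $w$, because $w$ is still present. None of the pairs removed so far contains $w$, and each is still a top pair at its turn if $w$ is deleted from the market. Hence $m$ also marries $w'$ in $Z\cup\{m\}$, and $A$ occurs. If $w$ is removed first, $B$ occurs. Conditional on $m,w\in C$, the community is distributed as $Z\cup\{m,w\}$, so
\[
\E[u_i]\ge p^2\left(1-\Pr(A)-\Pr(B)\right).
\]

Conditional only on $m\in C$, the community is distributed as $Z\cup\{m,w^*\}$. Here $w^*=w$ with probability $p$, independently of $Z$, and otherwise $w^*$ is a uniformly random woman outside $Z\cup\{w\}$. On the event $A$, (F2) and uniqueness imply that $m$ prefers his wife in $Z\cup\{m,w^*\}$ to $w$, so he is a loser. The same argument applies to $w$ and $B$. Thus
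\[
\E[\ell_i]\ge p\left(\Pr(A)+\Pr(B)\right),
\]
and \eqref{eq:key} follows.

\medskip\noindent\emph{Step 3: proof of (ii).}
For any set $C\subseteq S$, the greedy algorithm can be run as follows. Treat the men of $C$ as known and the women of $C$ as hidden. On reaching a pair $(m,w)$ in which $m\in C$ is single and $w$ has not been inspected, \emph{inspect} $w$: learn whether she is in $C$, and if so marry her to $m$. Skip all other pairs. When the ranking is exhausted, inspect the remaining women in order of index. This is the greedy algorithm, because during the run a woman in $C$ is single exactly as long as she is uninspected.

Let $\phi_i$ be the indicator that $m_i$ marries a woman other than $w_i$ before $w_i$ is inspected. Define $\psi_i$ in the same way with the sexes exchanged. Both versions of the algorithm form the same marriages in the same order.

If $\phi_i=1$, then $m_i$ marries before the pair $(m_i,w_i)$ is reached, so he is a loser. Likewise $w_i$ is a loser if $\psi_i=1$. Now suppose that $m_i$ and $w_i$ both belong to a community and are not married to each other. If $m_i$ marries first, $w_i$ is then single and hence uninspected, so $\phi_i=1$. Otherwise $\psi_i=1$. Every community therefore satisfies
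\[
\ell_i\ge\phi_i+\psi_i,\qquad u_i\ge\xi_i\eta_i-\phi_i\eta_i-\psi_i\xi_i,
\]
and consequently
\begin{align}
D\le{}&\sum_i\rho_i(\xi_i+\eta_i-2p)+\sum_i\lambda_i(p^2-\xi_i\eta_i)\notag\\
&+\sum_i\lambda_i\phi_i(\eta_i-p)+\sum_i\lambda_i\psi_i(\xi_i-p).
\label{eq:four}
\end{align}

Suppose for the moment that each agent joins $C$ independently with probability $p$. The first two sums then have independent terms of mean zero. In the third sum, condition on the men and order the terms by time of inspection. The index $i$ of the next woman inspected and the value of $\phi_i$ are determined by what has been revealed, while $\eta_i$ equals one with conditional probability $p$. The partial sums thus form a martingale. The fourth sum is symmetric.

Since $0\le\rho_i\le\frac12$ and $0\le\lambda_i\le1$, each of the four sums has $N$ increments that lie, given the past, in an interval of length at most one. By the Azuma--Hoeffding inequality \citep{mcdiarmid1989}, each exceeds $z>0$ with probability at most $e^{-2z^2/N}$. Taking $z=n\varepsilon/2$, the right side of \eqref{eq:four} exceeds $2n\varepsilon$ with probability at most $4e^{-\varepsilon^2pn/2}$.

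A random community is this independent sample conditioned on having exactly $n$ men and $n$ women. That event has probability at least $(N+1)^{-2}$, because $n$ is the mode of the binomial distribution with parameters $N$ and $p$. Part (ii) now follows from \eqref{eq:D}.
\end{proof}

Since $c(1/\kappa)<3/8$, part (ii) shows that the borders in Proposition~\ref{prop:chosen} are necessarily exceptional. For fixed $\kappa$ and any aligned preferences, only an exponentially small fraction of all divisions can produce a loss that large.

The proof also indicates what a worst case must look like. Couples in the first fraction $a$ of the order should contain no losers, those between $a$ and $b$ should contain one, and those after $b$ should contain two. The first and last groups resemble the two halves of Ortega's example. The middle group is new. It is a chain along which every man is displaced at great cost and every woman gains very little.

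\begin{proposition}
\label{prop:attained}
Fix a rational $p\in(0,1)$ and let $N\to\infty$ with $n=pN$. There is a sequence of aligned preference profiles for which the gains $\G_C$ of a random community converge to $-c(p)$, in probability and in expectation.
\end{proposition}

\begin{proof}
Name the agents $m_1,\dots,m_N$ and $w_1,\dots,w_N$. For an interval of indices $I$, let $M(I)$ and $W(I)$ be the men and women with index in $I$. Call a community \emph{typical} if, for every interval $I$,
\begin{itemize}
\item $|C\cap M(I)|$ and $|C\cap W(I)|$ are within $2N^{2/3}$ of $p|I|$, and
\item the number of $i\in I$ with $m_i,w_i\in C$ is within $2N^{2/3}$ of $p^2|I|$.
\end{itemize}
The first two counts are hypergeometric, and so is the third given the men. A hypergeometric variable with at most $N$ draws deviates from its mean by more than $N^{2/3}$ with probability at most $2e^{-2N^{1/3}}$ \citep{hoeffding1963}. There are at most $N^2$ intervals, so a random community is typical with probability tending to one.

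\medskip\noindent\emph{Preferences.}
Let $\theta,a,b$ be as in \eqref{eq:ab} and fix a positive integer $h$. Below, the constants in $O(\cdot)$ depend only on $p$, and $o(\cdot)$ refers to $N\to\infty$ with $p$ and $h$ fixed. Cut the indices into consecutive blocks
\[
E_0,\ E_1,\dots,E_h,\ F_1,\dots,F_h,\ L_1,\dots,L_h .
\]
Up to rounding, their lengths are
\[
|E_0|=\frac{ps}{\theta},\qquad |E_j|=\theta s,\qquad |F_j|=ps,\qquad |L_j|=\theta^2s\qquad(1\le j\le h),
\]
where $s:=N/(h(1+\theta^2)+p/\theta)$. Every block has length $O(N/h)$. The $E$-blocks end at index $aN+O(N/h)$ and the $F$-blocks end at $bN+O(N/h)$. Write $F_0:=E_0$. Rank the pairs in the following order, breaking ties arbitrarily.
\begin{enumerate}
\item The pairs $(m_i,w_i)$ with $i\in E_0\cup\dots\cup E_h$.
\item The pairs in $M(E_j)\times W(L_j)$ and $M(L_j)\times W(E_j)$, for $1\le j\le h$.
\item For $j=1,\dots,h$ in turn:
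\begin{enumerate}
\item the pairs in $M(F_j)\times W(F_{j-1})$;
\item the other pairs of a man in $F_j$ and a woman in an earlier block;
\item the pairs in $M(F_j)\times W(F_j)$.
\end{enumerate}
\item For $j=1,\dots,h$ in turn:
\begin{enumerate}
\item the unlisted pairs of an agent in $L_j$ and an agent in an earlier block;
\item the pairs in $M(L_j)\times W(L_j)$.
\end{enumerate}
\item All remaining pairs.
\end{enumerate}

\medskip\noindent\emph{After integration.}
Run the greedy algorithm on $S$. Stage 1 marries everyone in the $E$-blocks. By induction, when the turn of a block comes in stage 3 or 4, all agents in earlier blocks are married among themselves. That block is therefore matched internally. It follows that each man in an $F$-block, and each agent in an $L$-block, prefers every potential partner in an earlier block to his or her spouse. If such an agent has index $i$, the spouse has rank at least $i-O(N/h)$. For the members of a typical community, the average rank after integration, divided by $N$, is thus at least
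\[
\frac12\int_a^bt\,dt+\int_b^1t\,dt-O(1/h)-o(1).
\]
The two integral terms add up to $(2-a^2-b^2)/4=c(p)$.

\medskip\noindent\emph{Before integration.}
Run the greedy algorithm on a typical community. Agents married in stage 1 get their first choice. For $0\le j\le h$, that stage leaves $p\theta|E_j|+o(N)$ single agents of each sex in $E_j$.

For $j\ge1$ this number is $p|L_j|+o(N)$, which is also the number of members of each sex in $L_j$. The products in stage 2 involve disjoint sets of agents, and in each of them marriages continue until one side is exhausted. So stage 2 marries all but $o(N)$ of the single members of $E_1,\dots,E_h$ and $L_1,\dots,L_h$. Each gets a spouse of rank at most $\max\{|E_j|,1+|L_j|\}=O(N/h)$.

For $j=0$ the number is $p^2s+o(N)$. Suppose inductively that $p^2s+o(N)$ women of $F_{j-1}$ are single when round $j$ of stage 3 begins. The community has $p^2s+o(N)$ men and $p^2s+o(N)$ women in $F_j$, all single at that point. Part (a) marries all but $o(N)$ of these men and of the single women of $F_{j-1}$. Part (c) can then marry only $o(N)$ women of $F_j$, which continues the induction. A man married in part (a) ranks $W(F_{j-1})$ at the top of his list. For $j\ge2$, his wife ranks $M(F_{j-1})$ first and $M(F_j)$ next. These ranks are again $O(N/h)$.

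The members not yet covered are agents of $E_0$, women of $F_h$ and $o(N)$ others. There are $O(N/h)+o(N)$ of them, and their ranks are at most $N$. The average rank before integration, divided by $N$, is therefore $O(1/h)+o(1)$.

\medskip
We conclude that $\G_C\le-c(p)+O(1/h)+o(1)$, uniformly over typical communities. Letting $h$ grow sufficiently slowly with $N$ gives $\G_C\le-c(p)+o(1)$ with probability tending to one. Proposition~\ref{prop:upper}(ii) gives the bound in the other direction. Convergence in expectation follows because $|\G_C|\le1$.
\end{proof}

No other way of drawing borders does better in the limit, unless it uses information about preferences. Take any rule, deterministic or random, that selects a division without such information. Permute the names of the men and of the women in the profile above uniformly at random. Relative to the original names, the division is now uniformly random, so some permutation gives the rule an expected loss of at least $c(1/\kappa)-o(1)$. Thus $c(1/\kappa)$ is the asymptotic minimax loss over all such rules on the $\alpha$-reducible domain.

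It remains to ask whether the restriction on preferences is needed. By (F1), no community can lose more than $1/2$. The last proposition shows that almost every community can lose nearly that much. In particular, Proposition~\ref{prop:upper} fails if uniqueness is assumed only for the whole society.

\begin{proposition}
\label{prop:general}
Fix a rational $p\in(0,1)$ and let $N\to\infty$ with $n=pN$. There is a sequence of preference profiles such that the society has a unique stable matching and, with probability tending to one, a random community satisfies $\G_C\le-\frac12+O(N^{-1/6})$ in every stable matching scheme.
\end{proposition}

\begin{proof}
Cut $\{1,\dots,N-1\}$ into $O(N^{1/6})$ intervals, or blocks, of length at most $N^{5/6}$. For $i<N$, preferences are as follows.
\begin{itemize}
\item Woman $w_i$ ranks $m_i$ first, $m_N$ second, then the other men of her block by increasing index, and then everyone else.
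\item Man $m_i$ ranks the women of his block other than $w_i$ at the top, $w_i$ second to last, and $w_N$ last.
\end{itemize}
Man $m_N$ also ranks $w_N$ last. All other comparisons are arbitrary.

In a stable matching of $S$ everyone is married. If $w_N$ were married to $m_i$ with $i<N$, then $(m_i,w_i)$ would block. So she is married to $m_N$. Each other woman $w_i$ must then be married to $m_i$, since otherwise $(m_N,w_i)$ would block. The stable matching of $S$ is therefore unique, and it gives every man a wife of rank at least $N-1$.

Now take a typical community, as defined in the previous proof, and any of its stable matchings. Call a man $m_i\in C$ with $i<N$ \emph{satisfied} if his wife is in his block and is not $w_i$. Consider a block $I$ with an unsatisfied man, and let $k$ be the smallest index of such a man in $I$. Put $I^-:=\{i\in I:i<k\}$ and $I^+:=I\setminus I^-$.

Man $m_k$ prefers every $w_j\in C\cap W(I)$ with $j\ne k$ to his wife. By stability, each such $w_j$ is married to $m_N$, to a man in $M(I^-)$, or to $m_j$ with $j\in I^+$. Counting the women in $C\cap W(I)$ gives
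\[
p|I|\le p|I^-|+p^2|I^+|+6N^{2/3}+2 .
\]
Hence $p(1-p)|I^+|\le6N^{2/3}+2$. Each block thus has $O(N^{2/3})$ unsatisfied men, and the community has $O(N^{5/6})$.

A satisfied man and his wife rank each other within their first $N^{5/6}+1$ positions. The average rank before integration is therefore $O(N^{5/6})$, whereas after integration it is at least $(N-1)/2$.
\end{proof}

\section{Conclusion}

Large losses from integration do not require communities that differ systematically from each other. They can occur for almost every way of dividing a society. Under $\alpha$-reducibility, drawing $\kappa$ equal communities by lottery lowers the worst-case expected loss in large markets only from $3/8$ to $c(1/\kappa)$, and this difference disappears as $\kappa$ grows.

Two questions remain. First, I have proved the exponential bound in Proposition~\ref{prop:upper} only for aligned preferences, and I do not know whether it holds for all $\alpha$-reducible ones. Second, the constant $c(p)$ is attained in the limit of large communities, and the exact worst case for communities of a given finite size is left open.

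\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2008)]{abraham2008}
Abraham, D., A. Levavi, D. Manlove and G. O'Malley (2008): ``The stable roommates problem with globally ranked pairs,'' \emph{Internet Mathematics}, 5, 493--515.

\bibitem[Alcalde(1995)]{alcalde1995}
Alcalde, J. (1995): ``Exchange-proofness or divorce-proofness? Stability in one-sided matching markets,'' \emph{Economic Design}, 1, 275--287.

\bibitem[Barbosa et~al.(2015)]{barbosa2015}
Barbosa, R., A. Ene, H. Nguyen and J. Ward (2015): ``The power of randomization: Distributed submodular maximization on massive datasets,'' arXiv:1502.02606.

\bibitem[Clark(2006)]{clark2006}
Clark, S. (2006): ``The uniqueness of stable matchings,'' \emph{Contributions to Theoretical Economics}, 6(1).

\bibitem[Echenique et~al.(2024)]{echenique2024}
Echenique, F., J. Root and F. Sandomirskiy (2024): ``Stable matching as transport: A welfarist perspective on market design,'' arXiv:2402.13378.

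\bibitem[Eeckhout(2000)]{eeckhout2000}
Eeckhout, J. (2000): ``On the uniqueness of stable marriage matchings,'' \emph{Economics Letters}, 69, 1--8.

\bibitem[Gale and Shapley(1962)]{gale1962}
Gale, D. and L. Shapley (1962): ``College admissions and the stability of marriage,'' \emph{American Mathematical Monthly}, 69, 9--15.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963): ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Kamada and Kojima(2025)]{kamada2025}
Kamada, Y. and F. Kojima (2025): ``Choice or competition: Does integration benefit everyone?'' Manuscript, accepted at \emph{Theoretical Economics}.

\bibitem[Karger et~al.(1995)]{karger1995}
Karger, D., P. Klein and R. Tarjan (1995): ``A randomized linear-time algorithm to find minimum spanning trees,'' \emph{Journal of the ACM}, 42, 321--328.

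\bibitem[Kumar et~al.(2022)]{kumar2022}
Kumar, R., K. Manocha and J. Ortega (2022): ``On the integration of Shapley--Scarf markets,'' \emph{Journal of Mathematical Economics}, 100. arXiv:2004.09075.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
McDiarmid, C. (1989): ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 148--188.

\bibitem[Ortega(2018)]{ortega2018}
Ortega, J. (2018): ``Social integration in two-sided matching markets,'' \emph{Journal of Mathematical Economics}, 78, 119--126.

\bibitem[Ortega(2019)]{ortega2019}
Ortega, J. (2019): ``The losses from integration in matching markets can be large,'' \emph{Economics Letters}, 174, 48--51.

\bibitem[Roth and Sotomayor(1990)]{roth1990}
Roth, A. and M. Sotomayor (1990): \emph{Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis}, Cambridge University Press.

\end{thebibliography}

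\end{document}
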